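# Spectral Estimation versus Counting in Probabilistic Grammatical Inference on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral algorithm turns the empirical distribution of $N$ trees into a weighted automaton. We ask whether this automaton is closer to the target than the empirical distribution was. In $\ell_2$ norm the answer is positive for every rational target: when the set of contexts grows at a suitable pace, the PCA algorithm acts, at first order, as an orthogonal projection of the sampling error. In $\ell_1$ norm, both PCA and its usual normalised form can have arbitrarily large error constants. We give a variant based on Lewis weights whose asymptotic $\ell_1$ error is at most $3\sqrt{D\,\mathbf E|t|^2/N}$, where $D$ is the number of transition weights and $|t|$ is the length of a random tree. No singular value occurs in this bound, and its dependence on $D$ is optimal. For the probabilities of single trees the answer is negative, whatever features the algorithm uses.

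## 1 Introduction

This article concerns the estimation of a distribution $p$ on trees, computed by a weighted automaton with $d$ states, from an i.i.d. sample $S$ of size $N$. The simplest estimate is the empirical distribution $p_S$, obtained by counting. Spectral algorithms, introduced for strings in [2, 3], arrange the values of $p_S$ in a matrix and read an automaton $r_S$ from its leading singular vectors. Bailly, Habrard and Denis [1] gave such an algorithm for trees, which we call the PCA algorithm.

In their experiment, $r_S(t)$ had a smaller standard deviation than $p_S(t)$ in 21 cases out of 25, and the four exceptions all concerned the same tree. This suggests a question that does not seem to have been studied: *does spectral estimation beat counting?*

The available guarantees cannot decide it. The bounds of [1, 3, 4] deteriorate as the smallest singular value of the observation matrix tends to zero, whereas counting has no such weakness. The concentration results of [6] remove the size of the matrix from the analysis, but not this singular value. A central limit theorem for hidden Markov models is proved in [7], with a variance expressed through the inverse of a moment matrix. Variance is reduced in [8] by a generalised method of moments, which requires an iterative optimisation. Rescaling rows and columns before the PCA helps in practice [5], and yields $\ell_1$ bounds for a single low-rank matrix or tensor (see [9]). For Gaussian linear systems, a suitably weighted spectral method is even as accurate as maximum likelihood [10].

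We determine the first-order error of spectral estimators on trees and answer the question for three losses.

- *Quadratic error.* With a suitably growing set of contexts, $r_S-p$ is asymptotically the orthogonal projection of $p_S-p$ on the tangent space of the model. Small singular values therefore cost nothing at first order. This holds even if the average length of a tree is infinite (Theorem 1).
- *Total variation.* A different normalisation gives an error of order $\sqrt{D\,\mathbf E|t|^2/N}$ with an absolute constant (Theorem 2). Neither the PCA algorithm nor its rescaling by row and column sums satisfies such a bound.
- *Single trees.* On some well-conditioned targets of rank 7, every spectral estimator is worse than counting on some tree, by an arbitrarily large factor (Theorem 3). So the result of [10] has no analogue here.

Theorem 1 also gives the $\ell_1$ convergence left open in [1]. All three results are asymptotic, with a fixed target of known rank.

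Several tools are borrowed. Describing spectral estimators by feature maps follows [4]. Orthogonal projections on tangent spaces are familiar for tensor networks of fixed shape [11], and the singular vectors of the infinite observation matrix were studied in [12]. The normalisation comes from Lewis [13], and we compute it by the contraction argument of [14]. Choosing features from a preliminary model was proposed in [15].

Section 2 fixes the notation and proves two regularity lemmas. The estimators are defined in Section 3 and compared with counting in Section 4. Section 5 gives four examples that delimit the results.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm. The symbols $o_P$ and $O_P$ denote orders in probability as $N\to\infty$.

### 2.1 Trees, Contexts and Tree Series

As in [1], the alphabet consists of a set $F_0$ of $k$ constants and one binary symbol $f$. The set of trees is $T_F$. A context $c\in C_F$ is a tree with one leaf replaced by a hole $\square$, and $c[s]$ is obtained by filling the hole with $s$. The length $|\cdot|$ counts symbols, the hole included, and $C_n$ is the set of contexts of length at most $n$. A tree $t$ has $|t|$ decompositions $t=c[s]$, of which at most $n$ have $c\in C_n$ [1, Lemma 2].

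A series is a mapping $r:T_F\to\mathbb R$, and $\delta_t$ is the indicator of $t$. The observation matrix of $r$ has entries $r(c[s])$. Its rows are called residuals, and its rank is the rank of $r$.

Let $U=\mathbb R^{F_0}\oplus(\mathbb R^d\otimes\mathbb R^d)$. A linear representation of dimension $d$ is a pair $\theta=(m,\tau)$, where $m:U\to\mathbb R^d$ is linear and $\tau\in\mathbb R^d$. The matrix $m$ has
$$D=d(k+d^2)$$
entries. One defines
$$\nu(a)=e_a,\qquad \nu(f(s_1,s_2))=\mu(s_1)\otimes\mu(s_2),\qquad \mu(s)=m\nu(s),\qquad r_\theta(s)=\tau^\top\mu(s).$$
Each context gives a matrix $M_c$ with $\mu(c[s])=M_c\mu(s)$. With $o(c)=M_c^\top\tau$, we have $r_\theta(c[s])=o(c)^\top\mu(s)$.

For an invertible matrix $\Phi$, the representation
$$\theta^\Phi=\big(\Phi^{-1}m(I\oplus\Phi\otimes\Phi),\ \Phi^\top\tau\big)$$
is $\theta$ in another basis. It replaces $\mu$ by $\Phi^{-1}\mu$ and computes the same series.

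The rank is the least dimension of a representation [16]. In that dimension, both $(\mu(s))_s$ and $(o(c))_c$ span $\mathbb R^d$.

### 2.2 Rational Distributions

From now on, $p=r_\theta$ is a probability distribution of rank $d$, and $\theta$ has dimension $d$. It is *strongly consistent* if $\mathbf E|t|<\infty$. The target of the experiment in [1] is not, since each of its binary nodes has one binary child on average.

**Lemma 1.** *The sum $\sum_t\|\mu(t)\|$ is finite, and $\sum_{|c|=n}\|M_c\|^2$ decreases exponentially with $n$. If $p$ is strongly consistent, then $\sum_c\|M_c\|<\infty$.*

*Proof.* Choose contexts $c_1,\dots,c_d$, and trees $u_1,\dots,u_d$ of length at most $l$, such that $(o(c_i))$ and $(\mu(u_j))$ are bases. For some $K\ge1$,
$$\|\mu(t)\|\le K\sum_i p(c_i[t]),\qquad \|M_c\|\le K\max_j\|\mu(c[u_j])\|.\tag{1}$$
Hence $\sum_t\|\mu(t)\|\le Kd$ and $\sum_c\|M_c\|\le K\sum_t|t|\,\|\mu(t)\|\le K^2d\,\mathbf E|t|$. In particular, $\|\mu(t)\|$ is bounded by some $b\ge1$ and tends to $0$ as $|t|\to\infty$.

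We show that this convergence is exponential. Let $|t|=n\ge3$. Write $t=c[f(t_1,t_2)]$, where $f(t_1,t_2)$ is a smallest subtree of length greater than $n/2$. By (1), some tree $t_0=c[u_j]$ satisfies
$$\|\mu(t)\|\le K'\,\|\mu(t_0)\|\,\|\mu(t_1)\|\,\|\mu(t_2)\|,\qquad K'=K(1+\|m\|).$$
Moreover $|t_i|\le n/2+l$ and $\sum_i|t_i|\ge n$.

Put $\beta=1/(2K'b)$, and take $n_0$ such that $\|\mu(t)\|\le\beta/2$ for $|t|\ge n_0$. Let $n_1=4n_0+2l$ and $\rho=2^{-1/n_1}$. We claim that $\|\mu(t)\|\le\beta\rho^{|t|}$ for $|t|\ge n_0$. This is clear up to length $n_1$. For $n>n_1$, the three trees $t_i$ are shorter than $t$, and at least two have length at least $n_0$. By induction these two satisfy the claim. The third satisfies $\|\mu(t_i)\|\le2b\rho^{|t_i|}$ in any case. Thus $\|\mu(t)\|\le 2K'b\beta^2\rho^n=\beta\rho^n$.

Finally, (1) gives $\sum_{|c|=n}\|M_c\|^2\le K^2n\sum_{|t|\ge n}\|\mu(t)\|^2=O(n\rho^n)$. □

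For $g:T_F\to\mathbb R^d$, let
$$(R_ng)(t)=\sum_{t=c[s],\ |c|=n}M_c\,g(s),\qquad R=\sum_nR_n.$$
The Cauchy–Schwarz inequality gives $\|R_ng\|_2^2\le n\sum_{|c|=n}\|M_c\|^2\,\|g\|_2^2$. So the operator norms of the $R_n$ on $\ell_2$ are summable, and the same bound holds with every term replaced by its norm. If $p$ is strongly consistent, $R$ is also bounded on $\ell_1$.

**Lemma 2.** *Near $\theta$, the mappings $\theta'\mapsto\mu_{\theta'}$ and $\theta'\mapsto r_{\theta'}$ are smooth with values in $\ell_2$. If $p$ is strongly consistent, they are smooth with values in $\ell_1$, all moments of $|t|$ are finite, and $\theta'\mapsto o_{\theta'}$ is continuous at $\theta$ with values in $\ell_1$.*

*Proof.* Let $q=2$, or $q=1$ in the strongly consistent case. For $x\in\ell_q(T_F;\mathbb R^d)$, define $\nu[x]$ from $x$ as $\nu$ was defined from $\mu$. Since $\|x\otimes x\|_q=\|x\|_q^2$, the mapping $(m',x)\mapsto x-m'\nu[x]$ is a continuous polynomial. It vanishes at $(m,\mu)$. By induction on trees, its derivative in $x$ at that point has inverse $R$, which is bounded. The implicit function theorem gives a smooth solution $x(m')$. This solution is $\mu_{\theta'}$, because the recursion $x=m'\nu[x]$ determines $x$.

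Suppose that $p$ is strongly consistent. The representation $(zm',\tau')$ computes $z^{|t|}r_{\theta'}(t)$. Taking $z>1$ close to $1$ shows that $\mathbf Ez^{|t|}<\infty$, and that $\sum_t|t|\,|r_{\theta'}(t)-p(t)|\to0$ as $\theta'\to\theta$. Hence $c\mapsto r_{\theta'}(c[u_j])=o_{\theta'}(c)^\top\mu_{\theta'}(u_j)$ converges in $\ell_1$ for each $j$. The vectors $\mu_{\theta'}(u_j)$ converge to a basis, which gives the last assertion. □

The derivative of $\theta'\mapsto r_{\theta'}$ at $\theta$ is
$$J(\eta,\xi)(t)=\xi^\top\mu(t)+\sum_{t=c[s]}o(c)^\top\eta\,\nu(s).\tag{2}$$
Its range $\mathcal T\subset\ell_2$ is the *tangent space* at $p$. It contains $p$. We write $\Pi$ for the orthogonal projection on $\mathcal T$.

Let $h_S=p_S-p$. Then $\mathbf E\|h_S\|_2^2\le1/N$. By the central limit theorem in Hilbert space, $\sqrt N\,h_S$ converges in law in $\ell_2$ to a centred Gaussian series $G$. For $w\in\ell_2$, the variance of $\langle w,G\rangle$ is $\mathrm{Var}_p(w)$, the variance of $w(t)$ when $t$ is drawn from $p$.

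## 3 Principle of the Estimators

### 3.1 Building a Linear Representation from Features

Features are mappings $\varphi:T_F\to\mathbb R^d$ and $\psi:C_F\to\mathbb R^d$. Put $\chi(a)=e_a$ and $\chi(f(s_1,s_2))=\varphi(s_1)\otimes\varphi(s_2)$. For a series $h$, let $Z(h)=(v(h),A(h),B(h))$, where
$$v(h)=\sum_th(t)\varphi(t),\quad A(h)=\sum_{c,s}h(c[s])\,\psi(c)\varphi(s)^\top,\quad B(h)=\sum_{c,s}h(c[s])\,\psi(c)\chi(s)^\top.$$
The estimate $r_S$ is the series computed by
$$\hat\theta=\big(A(p_S)^{-1}B(p_S),\ v(p_S)\big).\tag{3}$$
When a required inverse does not exist, the output is arbitrary. Multiplying $\varphi$ or $\psi$ by an invertible matrix does not change $r_S$.

Let
$$\Phi=\sum_s\mu(s)\varphi(s)^\top,\qquad\Psi=\sum_c\psi(c)o(c)^\top.$$
We always assume that these two sums converge absolutely. Then
$$v(p)=\Phi^\top\tau,\qquad A(p)=\Psi\Phi,\qquad B(p)=\Psi m(I\oplus\Phi\otimes\Phi).\tag{4}$$
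So (3), applied to $p$, returns $\theta^\Phi$ whenever $A(p)$ is invertible. The features are *normalised* if $\Phi=\Psi=I$.

Let $X_S$ be the observation matrix of $p_S$, with the rows outside $C_n$ set to zero. The PCA algorithm takes for $\varphi$ and $\psi$ the $d$ leading right and left singular vectors of $X_S$. In that case $A(p_S)$ is the diagonal matrix of singular values, and (3) is the output of Algorithm 1 of [1] in a rescaled basis. (The double sum in that algorithm is taken over all pairs of trees, as in its derivation.) Other choices of rows, columns or weights give other features.

### 3.2 The First-Order Error

**Definition 1.** A *spectral estimator* applies (3) with features $(\varphi_N,\psi_N)$, which may depend on the data and even on $p$. We require that there be normalised *limit features* $(\varphi,\psi)$ with $\mathbf E\|Z(\delta_t)\|^2<\infty$ such that, after multiplication of $\varphi_N,\psi_N$ by suitable invertible matrices,
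$$\Phi_N=I+o_P(1),\qquad\Psi_N=I+o_P(1),\qquad Z_N(h_S)=Z(h_S)+o_P(N^{-1/2}).$$

If $p$ has finite support, only finitely many values of the features matter. The requirement then holds as soon as these values converge in probability to constants with $\Phi$ and $\Psi$ invertible.

To the limit features we attach the linear operator
$$Lh=J\big(B(h)-A(h)m,\ v(h)\big).\tag{5}$$

**Lemma 3.** *A spectral estimator satisfies $r_S-p=Lh_S+o_P(N^{-1/2})$ in $\ell_2$, and also in $\ell_1$ if $p$ is strongly consistent. In a suitable basis, $\hat\theta\to\theta$ in probability.*

*Proof.* We have $Z(h_S)=O_P(N^{-1/2})$. Normalising $(\varphi_N,\psi_N)$ exactly therefore changes $Z_N(h_S)$ by $o_P(N^{-1/2})$. After this is done, (4) gives
$$\hat\theta-\theta=\Big((I+A_N(h_S))^{-1}\big(B_N(h_S)-A_N(h_S)m\big),\ v_N(h_S)\Big).$$
Lemma 2 concludes. □

Thus $\sqrt N(r_S-p)$ converges in law to a centred Gaussian element of $\mathcal T$, which we denote by $LG$. Our task is to compare $LG$ with $G$.

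The *canonical features* are defined in a basis where $\sum_s\mu(s)\mu(s)^\top=I$, by
$$\varphi=\mu,\qquad\psi=\Gamma^{-1}o,\qquad\Gamma=\sum_co(c)o(c)^\top.$$
They are normalised, and $\chi=\nu$. Since $\sum_ch(c[s])o(c)=R^*(h\tau)(s)$, where $R^*$ is the adjoint of $R$, the corresponding mapping $Z$ is bounded on $\ell_2$.

**Lemma 4.** *Suppose that the features are canonical, or that they are normalised and $p$ has finite support. Then $L$ is the identity on $\mathcal T$. Moreover, $\dim\mathcal T=D+d-d^2$.*

*Proof.* In both cases the sums below converge absolutely. Let $h=J(\eta,\xi)$, and let dots denote derivatives in the direction $(\eta,\xi)$. Then $\dot\mu=\eta\nu+m\dot\nu$ and $h(c[s])=\dot o(c)^\top\mu(s)+o(c)^\top\dot\mu(s)$. Hence $\sum_c\psi(c)h(c[s])=Y'\mu(s)+\dot\mu(s)$ for some matrix $Y'$. With $Y=\sum_s\dot\mu(s)\varphi(s)^\top$, we obtain
$$v(h)=\xi+Y^\top\tau,\qquad A(h)=Y'+Y,\qquad B(h)=Y'm+\eta+m\big(0\oplus(Y\otimes I+I\otimes Y)\big).$$
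Therefore
$$(B(h)-A(h)m,\ v(h))=(\eta,\xi)+\gamma(Y),$$
where $\gamma$ is the derivative of $\Phi\mapsto\theta^\Phi$ at $I$. Every $\theta^\Phi$ computes $p$, so $J\gamma=0$ and $Lh=h$.

The case $h=0$ of the same identity shows that $\ker J$ is the range of $\gamma$. In the direction $\gamma(Y)$ one has $\dot\mu=-Y\mu$, so $\gamma$ is injective and $\dim\ker J=d^2$. □

### 3.3 Lewis Features

A summable family $(x_i)$ of vectors of $\mathbb R^q$ is in *Lewis position* if $\sum_ix_ix_i^\top/\|x_i\|=I$. Here and below, $0/0=0$. Taking traces gives $\sum_i\|x_i\|=q$, so the Cauchy–Schwarz inequality yields
$$\sum_i|x_i^\top w|\le\sqrt q\,\|w\|\qquad(w\in\mathbb R^q).\tag{6}$$
If $(x_i)$ and $(y_j)$ are in Lewis position, so is $(x_i\otimes y_j)$, and so is their union in the direct sum of the two spaces.

**Lemma 5** (after [13, 14]). *Let $(x_i)$ be a summable family spanning $\mathbb R^d$. There is a unique positive definite $H$ such that $(H^{-1/2}x_i)$ is in Lewis position. It depends continuously on the family in $\ell_1$.*

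*Proof.* The condition is $H=\mathcal F_x(H)$, where $\mathcal F_x(H)=\sum_ix_ix_i^\top/(x_i^\top H^{-1}x_i)^{1/2}$. The mapping $\mathcal F_x$ is monotone and homogeneous of degree $1/2$. It is therefore a $1/2$-contraction for the complete metric
$$\mathrm{dist}(H,H')=\inf\{\lambda:e^{-\lambda}H\preceq H'\preceq e^\lambda H\}.$$
This gives existence and uniqueness. The fixed point $H'$ of another family $x'$ satisfies $\mathrm{dist}(H',H)\le2\,\mathrm{dist}(\mathcal F_{x'}(H),H)$. Each summand of $\mathcal F_x(H)$ is the same Lipschitz function of $x_i$, so this bound tends to $0$ as $x'\to x$ in $\ell_1$. □

We call $H$ the *Lewis matrix* of the family. Iterating $\mathcal F_x$ computes it at a geometric rate. By uniqueness, an invertible linear change of the family changes $(H^{-1/2}x_i)$ only by an orthogonal matrix.

> **Data:** a sample $S$ of $N$ trees and a dimension $d$.
> **Result:** a linear representation of dimension $d$.
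>
> 1. Split $S$ into $S_0$, of size $\lceil\sqrt N\rceil$, and the remainder $S_1$.
> 2. Run the PCA algorithm on $S_0$ with all contexts. Let $\tilde\mu$ and $\tilde o$ be the tree and context vectors of its output.
> 3. Compute the Lewis matrices $H_1$ of $(\tilde\mu(s))$ and $H_2$ of $(\tilde o(c))$, where $s$ and $c$ range over the distinct subtrees and contexts occurring in $S_0$.
> 4. For every $s$ and $c$, let $\varphi_N(s)$ and $\psi_N(c)$ be the vectors $H_1^{-1/2}\tilde\mu(s)$ and $H_2^{-1/2}\tilde o(c)$ divided by their norms.
> 5. Return (3), computed on $S_1$ with these features.
>
> **Algorithm 1:** Spectral estimation with Lewis features.

## 4 Comparison with Counting

### 4.1 Quadratic Error

**Theorem 1.** *Let $p$ be any rational distribution of rank $d$. Let $r_S$ be the output of the PCA algorithm with contexts $C_n$, where*
$$n\to\infty\qquad\text{and}\qquad\mathbf E\min(|t|,n)=o(\sqrt N).\tag{7}$$
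*Then*
$$r_S-p=\Pi(p_S-p)+o_P(N^{-1/2})$$
*in $\ell_2$, and also in $\ell_1$ if $p$ is strongly consistent. Consequently $N(\|p_S-p\|_2^2-\|r_S-p\|_2^2)$ converges in law to $\|G-\Pi G\|_2^2$. If the support of $p$ contains more than $D+d-d^2$ trees, then*
$$\Pr\big(\|r_S-p\|_2<\|p_S-p\|_2\big)\to1.$$

The choice $n=\lfloor\sqrt N\rfloor$ satisfies (7) for every target, since $\mathbf E\min(|t|,n)=o(n)$. For a strongly consistent target, all contexts may be used.

*Proof.* We first show that the PCA algorithm satisfies Definition 1, with the canonical features as limit.

Let $W$ and $O$ be the matrices with rows $\mu(s)^\top$ and $o(c)^\top$. Then $W^\top W=I$, and the full observation matrix of $p$ is $X=OW^\top$. Let $\Delta$ have entries $h_S(c[s])$ for $c\in C_n$, and zero elsewhere. By (7),
$$\mathbf E\|\Delta\|^2\le\frac1N\sum_{c\in C_n}\sum_sp(c[s])\le\frac{\mathbf E\min(|t|,n)}N=o(N^{-1/2}).$$
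Since $\|X\|<\infty$ and $n\to\infty$, it follows that $\|X_S-X\|=o_P(1)$.

Let the columns of $W_N$ be an orthonormal basis of the span of the $d$ leading right singular vectors of $X_S$. As $X$ has rank $d$, we have $\|X(I-W_NW_N^\top)\|\le2\|X_S-X\|$. Since $O$ is injective, the basis can be chosen so that $\|W_N-W\|=o_P(1)$. Up to invertible matrices, the features of the algorithm are the rows of $W_N$ and of $X_SW_N\Gamma^{-1}$. So $\varphi_N,\chi_N,\psi_N$ converge in $\ell_2$, in probability, to $\mu,\nu,\Gamma^{-1}o$. In particular $\Phi_N,\Psi_N\to I$.

Put $y_N(s)=\sum_ch_S(c[s])\,\Gamma\psi_N(c)$ and $y=R^*(h_S\tau)$. Viewed as a matrix with $d$ rows,
$$y_N=W_N^\top X_S^\top\Delta=(W_N^\top W)\,O^\top\Delta+W_N^\top\Delta^\top\Delta.$$
The last term is $o_P(N^{-1/2})$. Moreover $O^\top\Delta=\sum_{j\le n}R_j^*(h_S\tau)$, which differs from $y$ by $o(1)\|h_S\|_2$. Hence $\|y\|_2=O_P(N^{-1/2})$ and $\|y_N-y\|_2=o_P(N^{-1/2})$.

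The entries of $\Gamma A_N(h_S)$ and $\Gamma B_N(h_S)$ are inner products of coordinates of $y_N$ with coordinates of $\varphi_N$ and $\chi_N$. Those of $v_N(h_S)$ are inner products of $h_S$ with coordinates of $\varphi_N$. Thus $Z_N(h_S)=Z(h_S)+o_P(N^{-1/2})$, and Lemma 3 applies.

We now identify $L$. If $h$ is orthogonal to $\mathcal T$, then (2) gives
$$\sum_th(t)\mu(t)=0\qquad\text{and}\qquad\sum_{c,s}h(c[s])\,o(c)\nu(s)^\top=0.$$
This says that $v(h)=0$ and $B(h)=0$, and then $A(h)=B(h)m^\top=0$. So $L$ vanishes on $\mathcal T^\perp$. By Lemma 4 it fixes $\mathcal T$, and therefore $L=\Pi$.

The limit law follows from Pythagoras' theorem. The Gaussian series $G-\Pi G$ is either almost surely zero or almost surely nonzero. In the first case $\delta_t-p\in\mathcal T$, hence $\delta_t\in\mathcal T$, for every $t$ in the support. The support then has at most $\dim\mathcal T$ elements. □

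The gain can be quantified:
$$\mathbf E\|G\|_2^2=1-\|p\|_2^2,\qquad\mathbf E\|\Pi G\|_2^2=\sum_tp(t)\|\Pi\delta_t\|_2^2-\|p\|_2^2.$$
The numbers $\|\Pi\delta_t\|_2^2$ lie in $[0,1]$ and add up to $\dim\mathcal T$. So the algorithm replaces the term $1$ by at most the total probability of the $D+d-d^2$ most likely trees.

### 4.2 Total Variation

For counting, the $\ell_1$ constant is $\mathbf E\|G\|_1=\sqrt{2/\pi}\sum_t\sqrt{p(t)(1-p(t))}$. It can be infinite for a strongly consistent target of rank 1, such as the distribution $q_{1/8}$ of Section 5.

**Theorem 2.** *Let $p$ be a strongly consistent rational distribution of rank $d$, and let $r_S$ be the output of Algorithm 1. Then $\sqrt N(r_S-p)$ converges in law in $\ell_1$ to a centred Gaussian series $LG$, and*
$$\mathbf E\|LG\|_1\le\sqrt d+(\sqrt D+d)\sqrt{\mathbf E|t|^2}\le3\sqrt{D\,\mathbf E|t|^2}.$$

*Proof.* Choose the basis so that $(\mu(s))$ is in Lewis position. Then $(\nu(s))$ is in Lewis position in $U$. Let $H$ be the Lewis matrix of $(o(c))$, and put
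$$\bar o=H^{-1/2}o,\qquad\varphi=\mu/\|\mu\|,\qquad\bar\psi=\bar o/\|\bar o\|.$$
The features $(\varphi,H^{-1/2}\bar\psi)$ are normalised. We check that they are the limit features.

The output does not depend on the basis of the representation found in step 2. By Lemma 3 and the proof of Theorem 1, we may thus assume that this representation tends to $\theta$ in probability. By Lemma 2, $\tilde\mu\to\mu$ and $\tilde o\to o$ in $\ell_1$.

Every $s$ with $\mu(s)\ne0$, and every $c$ with $o(c)\ne0$, occurs in a tree of positive probability. It therefore occurs in $S_0$ with probability tending to $1$. So the finite families of step 3, extended by zero, also converge in $\ell_1$ to $\mu$ and $o$. By Lemma 5, $\varphi_N(s)\to\varphi(s)$ if $\mu(s)\ne0$, and $\psi_N(c)\to\bar\psi(c)$ if $o(c)\ne0$. These conditions hold for all subtrees and contexts of the trees in the support.

Multiply $\psi_N$ by $H^{-1/2}$. The features are uniformly bounded, so $\|Z_N(\delta_t)\|=O(|t|)$. Dominated convergence gives, in probability, $\Phi_N,\Psi_N\to I$ and
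$$\sum_tp(t)\,\|Z_N(\delta_t)-Z(\delta_t)\|^2\to0.$$
Chebyshev's inequality, conditionally on $S_0$, completes the verification of Definition 1 for the sample $S_1$. Since $|S_1|/N\to1$, Lemma 3 gives the convergence in law.

Let $\bar A$ and $\bar B$ be defined with $\bar\psi$ in place of $\psi$. By (2) and (5),
$$Lh(u)=v(h)^\top\mu(u)+\sum_{u=c[s]}\Big(\bar o(c)^\top\bar B(h)\nu(s)-\bar o(c)^\top\bar A(h)\mu(s)\Big).$$
Sum the absolute values over $u$. Each pair $(c,s)$ occurs exactly once. The families $(\mu(u))$, $(\bar o(c)\otimes\nu(s))$ and $(\bar o(c)\otimes\mu(s))$ are in Lewis position, in dimensions $d$, $D$ and $d^2$. Hence (6) gives
$$\|Lh\|_1\le\sqrt d\,\|v(h)\|+\sqrt D\,\|\bar B(h)\|+d\,\|\bar A(h)\|.$$
The vectors $\varphi,\chi,\bar\psi$ have norm at most $1$. So $\|v(\delta_t)\|\le1$, $\|\bar A(\delta_t)\|\le|t|$ and $\|\bar B(\delta_t)\|\le|t|$. The Gaussian limits of the three statistics therefore have mean square norms at most $1$, $\mathbf E|t|^2$ and $\mathbf E|t|^2$, and the bound follows. □

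The order $\sqrt D$ cannot be improved.

**Proposition 1.** *Let $k\ge d\ge5$ and $D=d(k+d^2)$. There is a target of rank at most $d$, supported on trees of length at most $5$, on which every spectral estimator has $\mathbf E\|LG\|_1\ge\sqrt D/14$.*

*Proof.* Let $l=\lfloor(d-1)/2\rfloor\ge d/3$. Let $\Omega$ be the larger of the sets
$$\{f(f(a_i,a_j),a_{j'}):i,j,j'\le l\}\qquad\text{and}\qquad\{f(a_i,a_j):i\le l,\ j\le k\}.$$
Then $|\Omega|\ge D/54$. The residuals of a series supported on $\Omega$ are spanned by the series itself, $\delta_{a_1},\dots,\delta_{a_l}$, and $l$ further residuals. Its rank is thus at most $d$.

The largest possible rank $d'$ is attained on a dense set of distributions on $\Omega$. Take $p$ of rank $d'$, close to uniform. Then $p_S$ has a representation of dimension $d'$. Applying (4) to it shows that $r_S=p_S$ whenever $A_N(p_S)$ is invertible. So $LG=G$, and $\mathbf E\|G\|_1$ is as close as we wish to $\sqrt{2(|\Omega|-1)/\pi}>\sqrt D/14$. □

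Here the model contains every distribution on $\Omega$, so maximum likelihood has the same error.

### 4.3 Probability of a Single Tree

Call two constants $a,a'$ *twins* if their columns in the observation matrix are equal, that is, if $m(e_a-e_{a'})=0$. For normalised features, put $Q(c',c)=o(c')^\top\psi(c)$.

**Lemma 6.** *For every context $c'$, every tree $s$, all twins $a,a'$ and every finitely supported series $h$,*
$$\sum_cQ(c',c)\,p(c[s])=p(c'[s]),\tag{8}$$
$$Lh(c'[a])-Lh(c'[a'])=\sum_cQ(c',c)\big(h(c[a])-h(c[a'])\big).\tag{9}$$

*Proof.* The first identity follows from $\Psi=I$. For the second, differentiate the equality $r_{\theta'}(c'[a])-r_{\theta'}(c'[a'])=o_{\theta'}(c')^\top m'(e_a-e_{a'})$ at $\theta$. In the direction $(\eta,\xi)$, this gives $o(c')^\top\eta(e_a-e_{a'})$. For $\eta=B(h)-A(h)m$, it equals $o(c')^\top B(h)(e_a-e_{a'})$, which is the right side of (9). □

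Counting has $\mathrm{Var}\,G(u)\le p(u)$ for every tree $u$. No spectral estimator can guarantee this, even up to a constant factor.

**Theorem 3.** *For every $0<\varepsilon<1$, there is a distribution $p$ of rank $7$, supported on $32$ trees, such that every spectral estimator satisfies*
$$\mathrm{Var}\,LG(u)\ge\frac{p(u)}{32\,\varepsilon}$$
*for some tree $u$ of the support.*

*Proof.* Take constants $a_i,a'_i,b_i$ for $i\in\mathbb Z/4\mathbb Z$, and set
$$p(f(a_i,b_j))=p(f(a'_i,b_j))=P_{ij}=\frac1{16(1+\varepsilon)}\begin{cases}1&\text{if }j\in\{i,i+1\},\\ \varepsilon&\text{otherwise.}\end{cases}$$
The circulant matrix $P$ has rank $3$, and its rows span the hyperplane $V=\{x:\sum_j(-1)^jx_j=0\}$. The residuals of $p$ contribute three dimensions on the left constants, three on the right constants, and one for $p$ itself. So $p$ has rank $7$.

Let $c_j=f(\square,b_j)$, and consider the $4\times4$ matrix $Q_{lj}=Q(c_l,c_j)$. By (8), it fixes $V$. Since $\sum_l(-1)^lo(c_l)=0$, its columns lie in $V$. It is therefore a projection on $V$, and its trace is $3$.

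Let $K$ be the maximum of $\mathrm{Var}\,LG(u)/p(u)$ over the support. The constants $a_i,a'_i$ are twins, so (9) gives
$$2\sum_jQ_{lj}^2P_{ij}=\mathrm{Var}\big(LG(c_l[a_i])-LG(c_l[a'_i])\big)\le4KP_{il}.$$
For $j\ne l$, choose $i$ such that $\{i,i+1\}$ contains $j$ but not $l$. This yields $Q_{lj}^2\le2K\varepsilon$. Because each column lies in $V$, it follows that $|Q_{jj}|\le3\sqrt{2K\varepsilon}$. Taking the trace gives $3\le12\sqrt{2K\varepsilon}$, that is, $K\ge1/(32\varepsilon)$. □

The target still has rank $7$ at $\varepsilon=0$, so its nonzero singular values stay bounded away from zero as $\varepsilon\to0$. The failure is not caused by poor conditioning.

## 5 Illustration

The first two examples show that neither condition in (7) can be dropped. The last two show that the usual features do not satisfy the bound of Theorem 2.

For $F_0=\{a\}$, let $j(t)$ be the number of binary nodes of $t$. For $0<x\le1/4$, let $q_x$ be the distribution of rank 1 proportional to $x^{j(t)}$. The number of trees with $j$ binary nodes is of order $4^jj^{-3/2}$.

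*Example 1 (too few contexts).* Let $s=f(b'',b'')$. Give weight $1$ to $s$, and give the trees $f(x,y)$ the weights below. Then divide by $11+\varepsilon$, where $0<\varepsilon<1$.

| | $y=b$ | $y=b'$ | $y=s$ |
|---|---|---|---|
| $x=a$ | $1$ | $1$ | $1$ |
| $x=a'$ | $1$ | $1$ | $1$ |
| $x=a''$ | $1$ | $1+\varepsilon$ | $2$ |

The rows indexed by $C_3$ span all residuals. So the PCA algorithm with $n=3$ meets the hypothesis of [1], and it satisfies Definition 1. Take $c'=f(\square,s)$. Identity (8), applied to the trees $a$ and $a''$, forces $Q(c',f(\square,b'))=1/\varepsilon$. By (9),
$$\mathbf E\|LG\|_2^2\ge\tfrac12\mathrm{Var}\big(LG(c'[a])-LG(c'[a'])\big)\ge\frac1{12\,\varepsilon^2},$$
whereas $\mathbf E\|G\|_2^2<1$.

*Example 2 (too many contexts).* Let $p=q_{1/4}$, and run the PCA algorithm with all contexts. If $w$ is the leading unit right singular vector, then
$$|r_S(f(a,a))|=\Big|\langle p_S,w\rangle\,w(a)^2\sum_{s_1,s_2}w(f(s_1,s_2))w(s_1)w(s_2)\Big|\le\|w-w(a)\delta_a\|_2.$$
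Write $X_S^\top X_S=\Lambda+\Xi$, where $\Lambda$ collects the products of each sample element with itself. The matrix $\Lambda$ is diagonal, and $N^2\Lambda(s,s)$ counts the occurrences of $s$ as a subtree in $S$. Thus $\Lambda(s,s)\le\Lambda(a,a)/2$ for $s\ne a$. The entries of $\Xi$ are nonnegative. Their expected sum is at most $\sum_c(\sum_sp(c[s]))^2$, which is finite by Lemma 1.

For $\lambda\ge1$, some tree of $S$ has at least $\lambda N^2$ leaves with probability at least a constant times $\lambda^{-1/2}$. On the other hand, $\Pr(\|\Xi\|>\lambda/100)=O(1/\lambda)$. Fixing a large $\lambda$, we find that $\|\Xi\|\le\Lambda(a,a)/100$ with probability bounded away from zero.

The leading eigenvalue is at least $\Lambda(a,a)$. On the event above, the eigenvector equation therefore gives $\|w-w(a)\delta_a\|_2\le1/50$. But $p(f(a,a))=1/8$, so the algorithm is not even consistent. This contrasts with strings, where the whole matrix always concentrates [6].

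*Example 3 (PCA in total variation).* Let $p=(1-\varepsilon)q_{1/8}+\varepsilon q_x$, with $1/5\le x\le1/4$ and $0<\varepsilon\le1/2$. This target has rank $2$, with $\mu(t)=(8^{-j(t)},x^{j(t)})$.

Changing $\varepsilon$ only rescales the coordinates of $o$, so $\mathcal T$ depends on $x$ alone. By Lemmas 2 and 4, it is the range of a continuous family of operators of constant rank. The union of the unit spheres of these spaces is thus compact in $\ell_2$. The function $\mathrm{Var}_{q_{1/8}}$ is continuous and positive on this set. Hence there is $\alpha>0$, independent of $x$ and $\varepsilon$, such that $\mathrm{Var}_p(w)\ge\alpha\|w\|_2^2$ on $\mathcal T$.

It follows that, for any nonzero $g\in\mathcal T$, the series $\Pi G$ has the law of $\sqrt\alpha\,\zeta g/\|g\|_2$ plus an independent centred term, with $\zeta$ standard normal. By Jensen's inequality,
$$\mathbf E\|\Pi G\|_1\ge\sqrt{2\alpha/\pi}\;\|g\|_1/\|g\|_2.$$
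Take the tangent vector $g(t)=j(t)x^{j(t)}$. As $x\uparrow1/4$, its $\ell_2$ norm stays bounded and its $\ell_1$ norm diverges. We may let $\varepsilon\to0$ fast enough to keep $\mathbf E|t|^2$ bounded. The $\ell_1$ constant of the PCA algorithm of Theorem 1 then tends to infinity, while that of Algorithm 1 stays bounded.

*Example 4 (rescaling by the marginals).* Dividing each row and column by the square root of its sum before the PCA gives, up to invertible matrices, the limit features
$$\varphi(s)=\frac{\mu(s)}{\sum_cp(c[s])},\qquad\psi(c)=\frac{o(c)}{\sum_sp(c[s])}.$$
Let $u=(1,1,0,0)$, $g=(1,-1,-\varepsilon,\varepsilon)$ and $\kappa=(\varepsilon,-\varepsilon,1,-1)$. Set $p(f(a_i,b_j))=P_{ij}$, where $P$ is proportional to $uu^\top+\varepsilon^2\mathbf 1\mathbf 1^\top+\varepsilon^3gg^\top$. This matrix has positive entries, rank $3$ and kernel $\mathbb R\kappa$. Its row sums $\pi_1,\pi_2$ are of order $1$, and $\pi_3,\pi_4$ are of order $\varepsilon^2$.

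Identify series on the support with $4\times4$ matrices. Perturbing the vectors of the constants shows that $\mathcal T$ contains every $h$ with $\kappa^\top h\kappa=0$. By Lemma 4, $L$ fixes these matrices.

Now let $h_0(i,j)=\pi_i\kappa_i\pi_j\kappa_j$. Since $P\kappa=0$, the combination with coefficients $\pi_i\kappa_i$ vanishes on each of the families $\varphi(a_i)$, $\varphi(b_i)$, $\psi(f(a_i,\square))$ and $\psi(f(\square,b_i))$. Also $\sum_i\pi_i\kappa_i=0$, and $\varphi$ is constant on the support. So $Z(h_0)=0$, and
$$LG=G-\frac{\kappa^\top G\kappa}{\kappa^\top h_0\kappa}\,h_0.$$
The standard deviation of $\kappa^\top G\kappa$ is of order $\varepsilon$. The quantities $\|h_0\|_1$ and $\kappa^\top h_0\kappa$ are of orders $\varepsilon^2$ and $\varepsilon^4$. Hence $\mathbf E\|LG\|_1$ is of order $1/\varepsilon$, whereas counting has $\mathbf E\|G\|_1\le4$.

## 6 Conclusion and Discussion

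The advantage over counting observed in [1] is a general fact for the quadratic error, provided that the set of contexts grows at a suitable pace. It is not enough for the contexts to span the residuals, and using all of them can destroy consistency. In total variation, Lewis features give an error governed by the number of parameters and the length of the trees. For single trees, exceptions are unavoidable on some targets, even if the limit features are chosen with knowledge of $p$.

The singular values disappear only from the first-order term. The sample size beyond which that term dominates depends on the target, and we have not bounded it. We also do not know whether other features can remove the factor $\sqrt{\mathbf E|t|^2}$ from Theorem 2.

## References

1. Bailly, R., Habrard, A., Denis, F.: A spectral approach for probabilistic grammatical inference on trees. In: Proc. ALT (2010)
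2. Bailly, R., Denis, F., Ralaivola, L.: Grammatical inference as a principal component analysis problem. In: Proc. ICML (2009)
3. Hsu, D., Kakade, S., Zhang, T.: A spectral algorithm for learning hidden Markov models. J. Comput. Syst. Sci. **78** (2012)
4. Cohen, S.B., Stratos, K., Collins, M., Foster, D., Ungar, L.: Spectral learning of latent-variable PCFGs: algorithms and sample complexity. JMLR **15** (2014)
5. Cohen, S.B., Stratos, K., Collins, M., Foster, D., Ungar, L.: Experiments with spectral learning of latent-variable PCFGs. In: Proc. NAACL (2013)
6. Denis, F., Gybels, M., Habrard, A.: Dimension-free concentration bounds on Hankel matrices for spectral learning. In: Proc. ICML (2014)
7. Ma, X., Rodu, J.: Bridging the usability gap: theoretical and methodological advances for spectral learning of hidden Markov models. arXiv:2302.07437
8. Tran, D., Kim, M., Doshi-Velez, F.: Spectral M-estimation with applications to hidden Markov models. In: Proc. AISTATS (2016)
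9. Tang, R., Chhor, J., Klopp, O., Tsybakov, A.B., Zhang, A.R.: Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858
10. Bauer, D.: Comparing the CCA subspace method to pseudo maximum likelihood methods in the case of no exogenous inputs. J. Time Ser. Anal. **26** (2005)
11. Lubich, C., Rohwedder, T., Schneider, R., Vandereycken, B.: Dynamical approximation by hierarchical Tucker and tensor-train tensors. SIAM J. Matrix Anal. Appl. **34** (2013)
12. Rabusseau, G., Balle, B., Cohen, S.B.: Low-rank approximation of weighted tree automata. In: Proc. AISTATS (2016)
13. Lewis, D.R.: Finite dimensional subspaces of $L_p$. Studia Math. **63** (1978)
14. Cohen, M.B., Peng, R.: $\ell_p$ row sampling by Lewis weights. In: Proc. STOC (2015)
15. Jaeger, H., Zhao, M., Kolling, A.: Efficient estimation of OOMs. In: Proc. NIPS (2005)
16. Bozapalidis, S., Louscou-Bozapalidou, O.: The rank of a formal tree power series. Theor. Comput. Sci. **27** (1983)
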